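# Near-Oracle Robust Smoothing of Gaussian Tasks on Every Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task models based on temporal or spatial smoothness average each task with its neighbours, so outlier tasks damage the clean tasks around them. We ask how much an efficient algorithm must lose by not knowing which tasks are outliers. Task parameters are observed in independent isotropic Gaussian noise of known variance $\sigma^2$. The outlier parameters are arbitrary but do not depend on the noise.

For every doubly stochastic smoother, including Laplacian smoothing on any weighted graph, we give a polynomial-time robust version. Its risk on the clean tasks is at most $1+\varepsilon$ times that of the oracle that skips the $c$ outliers, plus $\varepsilon$ times the roughness of the clean tasks, plus $C_\varepsilon\sigma^2c$. The constant depends only on $\varepsilon$. The outliers may lie anywhere and may form a majority. Under the Gaussian smoothness prior, the roughness term is absorbed and the oracle is optimal. The order $\sigma^2c$ cannot be improved in general. A similar guarantee for arbitrary linear constraints on the tasks would give a subexponential algorithm for Continuous LWE.

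## Introduction

Smoothness is a standard way of relating tasks in multi-task learning. When tasks are time points, as in disease progression, one penalizes differences between successive parameters (Zhou et al. 2011). When tasks are vertices of a graph, one penalizes differences along edges (Tyagi 2025).

Zhou et al. (2023) observed that one outlier task can ruin such a model. Their Robust Temporal Smoothness frameworks write the parameter matrix as $W=P+R$, where $P$ is smooth and $R$ has few nonzero columns. They seek robustness that remains computationally cheap, and they suggest a spatial version. What can be achieved statistically was left open. Their Laplacian framework has no error analysis. Their final bounds for the fused Lasso framework use restricted eigenvalues (their Assumption 1) that vanish on taking $\Gamma_P=-\Gamma_R$.

The underlying question is whether an efficient algorithm can do as well on the clean tasks as a smoother that is told where the outliers are. Existing results address parts of it. Duan and Wang (2023) shrink tasks toward a common centre and tolerate a small fraction of outliers, at a cost that grows with the dimension. Tian, Li, and Avella Medina (2026) prove that broad families of regularized estimators have such a cost. They remove it, up to logarithms, by filtering a minority of outliers around one global model. Du et al. (2018) study scalar smoothing under random contamination.

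The closest benchmark is that of Chen et al. (2022), who compete with the outlier-aware Kalman smoother. They need random corruption times of density below $1/2$, and their excess loss grows with the dimension. Their models and those of Tian, Li, and Avella Medina are more general than ours in other respects; in particular, they allow corruptions that depend on the noise. On general graphs, choosing which labels to discard so as to minimize the Laplacian energy is NP-hard (Kyng et al. 2015).

Our starting point is to view a smoother as one step of a random walk. The oracle continues the walk until it returns to a clean task. If this takes $T_t$ steps on average from task $t$, we show that the additive price of robustness at $t$ is of order $\sigma^2(T_t-1)$, whatever the dimension. By the return-time formula of Kac (1947), these prices sum to at most $\sigma^2c$ on every graph.

The local estimators build on known ideas:

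- recursive principal components (Lai, Rao, and Vempala 2016; Diakonikolas et al. 2025);
- using a little trusted data to resolve a majority of untrusted data (Charikar, Steinhardt, and Valiant 2017);
- isolating a small subspace that contains the ambiguity (Diakonikolas et al. 2021);
- minimizing a weighted second moment (Cheng, Diakonikolas, and Ge 2019);
- noise splitting (Nemirovski 2000).

Our contributions, all in the Gaussian model (1) below, are as follows.

- We make every doubly stochastic smoother robust in polynomial time. The leading constant is $1+\varepsilon$, and the remainder is $\varepsilon$ times the clean roughness plus $C_\varepsilon\sigma^2c$. There are no logarithmic or dimension factors, and no conditions on the number, size or position of the outliers.
- For Laplacian smoothness on any connected graph, we deduce near-optimal Bayes risk, and minimax risk up to a factor $\log m$ for $m$ tasks, each with an additive term of order $\sigma^2c$.
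- We show that this order is necessary in general. We also give cryptographic evidence that the result does not extend to smoothers with negative weights.

**Notations:** $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Inequalities, minima and square roots of vectors are entrywise. For a nonnegative vector $a$, its mass is $|a|=\sum_ua_u$.

## The Proposed Framework

Let $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$ be fixed and let $\sigma$ be known. We observe
$$y_t=w_t+z_t,\qquad z_t\sim N(0,\sigma^2\mathrm{Id}_d)\ \text{ independently for } t\in[m].\tag{1}$$
Gaussian linear regression tasks with a common invertible Gram matrix reduce to (1) by whitening their least squares estimates. Unequal invertible Gram matrices can be handled by adding noise to equalize the covariances. The oracle below then also uses the equalized data.

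### The Oracle Smoother

A *smoother* is an $m\times m$ matrix $S$ with nonnegative entries whose rows and columns sum to one. It estimates $w_t$ by $\sum_uS_{tu}y_u$.

Let $I\subseteq[m]$ be a nonempty set of clean tasks, and put $c=m-|I|$. Start the Markov chain with transition matrix $S$ at $t\in I$, and let $\tau\ge1$ be its first return time to $I$. Let $A_{tu}$ be the probability that it is at $u$ at time $\tau$. The *oracle* estimates $w_t$ by $\sum_{u\in I}A_{tu}y_u$. Its risk and the *roughness* of the clean tasks are
$$\mathcal R(I)=\sum_{t\in I}\mathbb E\Big\|\sum_{u\in I}A_{tu}y_u-w_t\Big\|^2,\qquad \mathcal D(I)=\sum_{t,u\in I}A_{tu}\|w_t-w_u\|^2 .$$
Neither depends on the outlier parameters.

### Laplacian Based Smoothness

Let $L$ be the Laplacian of a connected graph with nonnegative edge weights, with the regularization parameter absorbed in the weights. Temporal smoothness is the case of a path. The matrix $S=(\mathrm{Id}+L)^{-1}$ is a smoother.

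Let $D$ be the diagonal indicator of $I$. Summing over paths shows that $A$ is the $I\times I$ block of
$$G=\sum_{n\ge0}\big(S(\mathrm{Id}-D)\big)^nS=(D+L)^{-1}.$$
The oracle is therefore the minimizer $YDG$ of $\sum_{t\in I}\|y_t-p_t\|^2+\operatorname{tr}(PLP^\top)$. This is Laplacian smoothing with the outliers' data deleted. The same calculation gives
$$\tfrac12\mathcal D(I)=\operatorname{tr}\big(W(D-DGD)W^\top\big)=\min_P\Big\{\sum_{t\in I}\|w_t-p_t\|^2+\operatorname{tr}(PLP^\top)\Big\}.\tag{2}$$

## Algorithm

Rescale so that $\sigma=1$, and fix $\varepsilon\le1/100$. The constants $\eta\le1/4$ and $\Lambda\ge1$ depend only on $\varepsilon$ and are chosen in the Appendix. For real $T\ge1$ define
$$K^{(T)}=\sum_{n\ge1}(1-1/T)^{n-1}S^n=S\big(\mathrm{Id}-(1-1/T)S\big)^{-1}.$$
Its rows and columns sum to $T$.

If $\sum_i1/v_i\le1$, we can turn $Y$ into independent *copies* with mean $W$ and noise variances $v_i$. To do so, replicate each entry and add a Gaussian vector with covariance $\operatorname{diag}(v)-\mathbf 1\mathbf 1^\top$. We make one copy $Y^{(0)}$ with variance $1+\varepsilon$, and seven copies $Y^{(1)},\dots,Y^{(7)}$ with variance $s^2=8/\varepsilon$.

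The following three steps are run for each task $t$.

### Step 1: The Subspace Estimator

We compute a candidate for each scale $B=2^j/\eta$, $j\ge0$. If $B\ge d/\varepsilon^2$, the candidate is $y_t^{(0)}$. Otherwise set
$$\pi_u=\min\Big\{1,\frac{d\,K^{(\eta B)}_{tu}}{\varepsilon B}\Big\},\qquad k_0=d,\quad k_1=\lfloor\sqrt\eta\,d\rfloor,\quad k_{r+1}=\lfloor k_r/2\rfloor\ \ (r\ge1).$$
Let $N\ge1$ be the first index with $k_N\le\varepsilon^2B$. Split $Y^{(1)}$ into two copies of variance $s_r^2=16s^2\min(r+1,N-r)^2$ for each $0\le r<N$, and one copy $Y'$ of variance $2s^2$. Their precisions sum to less than $1/s^2$.

Start with $Q_0=\mathrm{Id}$. Round $r=0,\dots,N-1$ has two parts, each using one of its two copies.

1. *Screen.* Set $\pi_u=0$ whenever $\|Q_r(y_u-y_t)\|^2>2s_r^2k_r+\psi_r$, where $\psi_r=s_r^2(B/\varepsilon+k_r^{3/4})$. If $\pi$ vanishes, return $y_t^{(0)}$.
2. *Compress.* Put $H_r=\operatorname{diag}(\sqrt\pi)\big(\mathrm{Id}-\sqrt\pi\sqrt\pi^{\top}/|\pi|\big)$. Let $Q_{r+1}$ project onto $k_{r+1}$ leading left singular vectors of $Q_rYH_r$, chosen in the range of $Q_r$.

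With the final weights $\pi$, give the vectors supported on $\operatorname{supp}\pi$ the Hilbert norm $\|a\|_\pi^2=\sum_ua_u^2/\pi_u$. Let $\mathcal C$ be the subspace of those with zero sum, and put
$$\mathcal N=\{a\in\mathcal C:Q_NY'a=0\}.$$
Let $\mathcal V$ be the orthogonal complement of $\mathcal N$ in $\mathcal C$ for this norm. The candidate $w^B$ is the Euclidean projection of $y_t^{(2)}$ onto the affine space $Y^{(0)}(\pi/|\pi|+\mathcal V)$.

Finally, $\tilde w$ is the candidate minimizing $\|y_t^{(3)}-w^B\|^2+\varepsilon B$. Only the first scale with $B\ge d/\varepsilon^2$ and the smaller scales can be selected.

### Step 2: The Trimmed Smoother

For capacities $\kappa$, a mass $M$ and a centre $x$, consider the convex program
$$\min\Big\{\Big\|\sum_ua_u(y_u-x)(y_u-x)^\top\Big\|:\ 0\le a\le\kappa,\ |a|\ge M\Big\}.\tag{3}$$
Obtain a pilot $\check w$ by rescaling $Y^{(4)}$, splitting it afresh, running Step 1 and scaling back. Let $\theta$ be the least number with $\sum_u\min(S_{tu},\theta)\ge1-\varepsilon$. Solve (3) on $Y^{(5)}$ with $\kappa_u=\min(S_{tu},\theta)$, $M=1-2\varepsilon$ and $x=\check w$. Put $\bar w=Y^{(0)}a/|a|$.

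### Step 3: Choosing between Them

Step 1 tolerates many nearby outliers, but its guarantee loses a constant at every task. Step 2 avoids this loss when outliers are rare near $t$.

For each power of two $1\le T\le2m/\varepsilon$, solve (3) on $Y^{(6)}$ with $\kappa_u=\min(K^{(T)}_{tu},1/d)$, $M=T-\varepsilon$ and $x=\bar w$. Level $T$ *objects* if the program is infeasible or its value exceeds $40s^2T$.

Output $\hat w_t=\tilde w$ if some objecting level has $\|\tilde w-\bar w\|^2\ge\Lambda T$ and $y_t^{(7)}$ is closer to $\tilde w$ than to $\bar w$. Otherwise output $\hat w_t=\bar w$.

We use real arithmetic, with Gaussian sampling and spectral decompositions as primitives. The programs (3) need only be solved to additive accuracy $1$, and "value" means the objective at the returned feasible point. The running time is polynomial.

## Theoretical Analysis

### Basic Assumption

The only statistical assumption is (1). In particular, outlier tasks have the same noise law as clean tasks, as in the model of Zhou et al. (2023). Write
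$$\operatorname{Risk}(I)=\sum_{t\in I}\mathbb E\|\hat w_t-w_t\|^2.$$
All proofs are in the Appendix.

### Upper Bounds

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and a randomized polynomial-time estimator, with input $(Y,S,\sigma)$, that has the following property under (1). For all $d,m$, every smoother $S$, every $W$ and every nonempty $I\subseteq[m]$,*
$$\operatorname{Risk}(I)\le(1+\varepsilon)\,\mathcal R(I)+\varepsilon\,\mathcal D(I)+C_\varepsilon\,\sigma^2(m-|I|).$$

The estimator is not given $I$ or its size, so the bound holds for all $I$ at once.

**Theorem 2.** *Let $L$ be the Laplacian of a connected weighted graph and $S=(\mathrm{Id}+L)^{-1}$. For each $\varepsilon\in(0,1)$, a polynomial-time estimator satisfies the following under (1), whenever $W=P+R$ and the columns of $R$ vanish on a fixed nonempty set $I$.*

*(a) For every such $P$ and $R$,*
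$$\operatorname{Risk}(I)\le(1+\varepsilon)\mathcal R(I)+\varepsilon\operatorname{tr}(PLP^\top)+C_\varepsilon\sigma^2c .$$

*(b) Let $P=p_0\mathbf 1^\top+P_0$, where $p_0$ is arbitrary and the rows of $P_0$ are independent $N(0,\sigma^2L^+)$. Let $R$ depend arbitrarily on $P$, with the noise independent of both. Then, averaging also over $W$,*
$$\operatorname{Risk}(I)\le(1+\varepsilon)\,\sigma^2d\operatorname{tr}A+C_\varepsilon\sigma^2c .$$
*No estimator, even one that knows $I$, has worst-case risk over $p_0$ and $R$ below $\sigma^2d\operatorname{tr}A$.*

Laplacian smoothing need not be minimax on every graph. Applying Theorem 1 to a heat kernel gives a guarantee against all estimators.

**Theorem 3.** *Let $L$ be as above, with $m\ge2$. Let $\mathcal M$ be the minimax total squared error under (1) over $\{P:\operatorname{tr}(PLP^\top)\le\mathcal E\}$ with no outliers. Given $\mathcal E$, a polynomial-time estimator has $\operatorname{Risk}(I)=O(\mathcal M\log m+\sigma^2c)$ whenever $W$ agrees on $I$ with a member of this class. The implied constant is absolute.*

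### Lower Bounds

The additive term has the right order.

**Theorem 4.** *Let $1\le c<m$, and let $S$ average separately over $\{1,\dots,c\}$ and over the other tasks. For every estimator there are $W$ and $I$ with $m-|I|\le c$, $\mathcal D(I)=0$, $\mathcal R(I)\le2\sigma^2d$ and $\operatorname{Risk}(I)\ge\sigma^2c/13$.*

Now replace graph smoothness by the constraint that the parameters lie in a known subspace $U\ni\mathbf 1$. The corresponding projection has row and column sums one, but may have negative entries.

In *Continuous LWE* with noise $\beta$, one receives independent pairs $(a,b)$ with $a\sim N(0,\mathrm{Id}_n/2\pi)$ and must distinguish two cases. In the first, $b=2\sqrt n\langle a,v\rangle+e\bmod 1$ for a hidden unit vector $v$ and $e\sim N(0,\beta^2/2\pi)$. In the second, $b$ is independent and uniform. For inverse-polynomial $\beta$, Bruna et al. (2021) give a quantum reduction to this problem from worst-case lattice problems. We know of no algorithm for it that runs in time $2^{n^{0.99}}$.

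**Theorem 5.** *Fix an integer $p\ge1$ and let $d=\sigma=1$. Suppose a polynomial-time estimator, given $Y$ and any subspace $U\ni\mathbf 1$ of $\mathbb R^m$, satisfies for all large $m$ and all $W$ and $I$*
$$\operatorname{Risk}(I)\le(\log m)^p\Big(\min_{f\in U}\sum_{t\in I}(w_t-f_t)^2+\dim U+c\Big).$$
*Then Continuous LWE with $\beta=n^{-p}$ can be solved with $\exp(O(\sqrt n\log^2n))$ samples and time.*

The proof adapts the polynomial lifting used for halfspaces by Diakonikolas et al. (2022) and Tiegel (2023).

## Possible Specific Application and Extension

For temporal smoothness, take a path with edge weights $\lambda$. The prior in Theorem 2(b) is then a Gaussian random walk, and the oracle is the Kalman smoother that skips the outlier times.

By the method of images, $S_{tt}$ is at least its value $(1+4\lambda)^{-1/2}$ on the infinite path. Hence $\operatorname{tr}A\ge|I|/\sqrt{1+4\lambda}$, and the ratio of our risk to the oracle's is at most
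$$1+\varepsilon+C_\varepsilon\,\frac{c}{m-c}\cdot\frac{\sqrt{1+4\lambda}}{d}.$$
Suppose that 99% of the time points are outliers, in any fixed positions, and that $d/\sqrt{1+\lambda}\to\infty$. Letting $\varepsilon\to0$ slowly gives an estimator that is asymptotically as accurate as the oracle.

Theorems 2 and 3 also apply to spatial grids and irregular networks. They provide the robust spatial smoothness suggested by Zhou et al. (2023), in the Laplacian case.

## Conclusion

In the Gaussian model, not knowing the outliers costs a doubly stochastic smoother a constant multiple of $\sigma^2$ per outlier, plus an arbitrarily small fraction of the oracle risk and clean roughness. This is achievable in polynomial time on every graph.

We have not optimized $C_\varepsilon$ or the running time, and we take the smoother as given. Our results do not cover singular designs or outlier data chosen after seeing the noise.

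## Appendix

### Conventions and Standard Facts

Until Theorem 1 is proved, $\sigma=1$ and $\varepsilon$ is the algorithm's parameter. The notation $O(\cdot)$ hides absolute constants. The symbols $\lesssim$ and $C$ hide constants depending only on $\varepsilon$.

For a fixed $t\in I$, put $x_u=w_u-w_t$ and $X=[x_1,\dots,x_m]$. Let $A_t\in\mathbb R^m$ be row $t$ of $A$, extended by zeros. Define
$$V_t=\sum_uA_{tu}\|x_u\|^2,\qquad q_t=\|A_t\|^2,\qquad T_t=\mathbb E_t\tau,\qquad h_t=T_t-1,$$
$$r_t=\|XA_t\|^2+dq_t,\qquad b_t=V_t+dq_t .$$
Then $r_t\le b_t$, $\sum_{t\in I}r_t=\mathcal R(I)$ and $\sum_{t\in I}b_t\le\mathcal R(I)+\mathcal D(I)$. By Cauchy–Schwarz,
$$0\le g\le A_t,\quad|g|\ge1-\gamma\quad\Longrightarrow\quad\|Xg\|\le\|XA_t\|+\sqrt{\gamma V_t}.\tag{4}$$

Let $Z$ be a $k\times m$ standard Gaussian matrix. Let $H$ be fixed, with $\|H\|\le1$ and $\|H\|_F^2\le\ell$. Chevet's inequality and Gaussian concentration give each of
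$$\|ZH\|\le\sqrt k+\sqrt\ell+x,\qquad\|ZH\|_F\le\sqrt{k\ell}+x\tag{5}$$
with probability at least $1-e^{-x^2/2}$. Bernstein's inequality on a $1/4$-net of the sphere gives
$$\big\|ZHH^\top Z^\top-\|H\|_F^2\,\mathrm{Id}\big\|=O(\sqrt{k\ell}+k)\tag{6}$$
with probability at least $1-2e^{-k}$. See Vershynin (2018) for these tools. For noise of variance $s^2$, rescaling (5) gives
$$\mathbb E\Big\|\sum_u\kappa_uz_uz_u^\top\Big\|\lesssim|\kappa|+d\max_u\kappa_u .\tag{7}$$

Finally, let $x,x'$ be fixed and $y\sim N(w_t,s^2\mathrm{Id})$. Let $s\zeta$ be the component of $y-w_t$ along $x'-x$, so that $\zeta$ is standard normal. If $\|y-x'\|^2\le\|y-x\|^2+p$, then
$$(1-2\varepsilon)\|x'-w_t\|^2\le(1+2\varepsilon)\|x-w_t\|^2+p+s^2\zeta^2/\varepsilon .\tag{8}$$
This follows by expanding the squares and using $2s\zeta\|x'-x\|\le\varepsilon\|x'-x\|^2+s^2\zeta^2/\varepsilon$.

### Return Times

**Lemma 1.** *The following hold.*

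*(a) $A$ is doubly stochastic and $\sum_{t\in I}h_t\le c$.*

*(b) $\sum_{u\in I}\min(A_{tu},K^{(T)}_{tu})\ge1-h_t/T$. Also, $S_{tu}\le A_{tu}$ for $u\in I$, and $\sum_{u\notin I}S_{tu}\le h_t$.*

*(c) Put*
$$\alpha_t(T)=\sum_{u\notin I}K^{(T)}_{tu}+\sum_{u\in I}\Big(K^{(T)}_{tu}\|w_u-w_t\|^2+d\,(K^{(T)}_{tu})^2\Big).$$
*Then $\sum_{t\in I}\alpha_t(T)\le2T^3\big(c+\sum_{t\in I}b_t\big)$.*

*Proof.* (a) All states of a finite doubly stochastic chain are recurrent, so $A$ is stochastic. Reversing paths shows that $A^\top$ is the first-return matrix of $S^\top$, so it is stochastic too.

For $u\notin I$, the sum $\sum_{t\in I}\mathbb P_t(\text{at }u\text{ at time }n,\ \tau>n)$ is the probability that the reversed chain from $u$ first enters $I$ at time $n$. Summing over $n\ge1$ and $u\notin I$ gives $\sum_th_t\le c$.

(b) The quantity $\mathbb E_t[(1-1/T)^{\tau-1};\text{ at }u\text{ at time }\tau]$ is at most both $A_{tu}$ and $K^{(T)}_{tu}$. Its sum over $u$ is at least $1-h_t/T$ by Bernoulli's inequality. The other two claims follow by considering the first step.

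(c) The $j$-th return takes at least $j$ steps. Hence $K^{(T)}\le\sum_{j\ge1}(1-1/T)^{j-1}A^j$ entrywise on $I\times I$. Since $A$ is doubly stochastic, $\|A^j\|_F\le\|A\|_F$. Cauchy–Schwarz along a path of $j$ steps gives
$$\sum_{t,u\in I}(A^j)_{tu}\|w_t-w_u\|^2\le j^2\sum_tV_t.$$
The three parts of $\sum_t\alpha_t(T)$ are therefore at most $Tc$, $2T^3\sum_tV_t$ and $T^2d\sum_tq_t$. ∎

### Analysis of the Subspace Estimator

**Lemma 2.** *One can choose $\eta=\eta(\varepsilon)$ so that, for $t\in I$ and every scale $B\ge b_t+T_t/(\varepsilon\eta)$, with probability at least $1-C/B^2$,*
$$\|w^B-w_t\|^2\le r_t+O(\sqrt\varepsilon)B.\tag{9}$$

*Proof.* In this proof the constants in $\lesssim$ do not depend on $\eta$. Call an event *likely* if it fails with probability at most $C/B^2$, where this $C$ may depend on $\eta$.

If $B\ge d/\varepsilon^2$, the error is likely at most $2(\sqrt d+\sqrt{\varepsilon B})^2=O(\varepsilon)B$. So assume $d>\varepsilon^2B$, and put
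$$\ell=\eta d/\varepsilon,\qquad\Delta=\sqrt\eta\,d .$$
Throughout the procedure, $|\pi|\le\ell$, $\|H_r\|\le1$, $\|H_r\|_F^2\le\ell$ and $WH_r=XH_r$. Moreover,
$$k_r\ge2^{N-1-r}\max(1,\varepsilon^2B)\quad(r<N),\qquad k_r\le2^{1-r}\Delta\quad(r\ge1).\tag{10}$$
Thus events with conditional failure probability $O(k_r^{-2})$ in round $r$ likely hold in all rounds together. Applications of (5) with $x=\sqrt\Delta$ or $x=\Delta$ are also likely.

*Screening.* Condition on the earlier rounds. For $u\ne t$, let $\nu=Q_r(z_u-z_t)$, and let $e$ be a unit vector along $Q_rx_u$. Put
$$\xi_u=\big|\|\nu\|^2-2s_r^2k_r\big|+2\langle\nu,e\rangle^2 .$$
Then $(\mathbb E\xi_u^8)^{1/8}=O(s_r^2\sqrt{k_r})$, and
$$\tfrac12\|Q_rx_u\|^2-\xi_u\le\|Q_r(y_u-y_t)\|^2-2s_r^2k_r\le\tfrac32\|Q_rx_u\|^2+\xi_u .$$
Task $t$ is never removed, and we set $\xi_t=0$.

A task with $\|x_u\|^2\le B/\varepsilon$ is removed only if $\xi_u>s_r^2k_r^{3/4}$, which has probability $O(k_r^{-2})$. By Markov's inequality, the total $A_t$-mass of such tasks removed in all rounds is likely at most $\varepsilon$.

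Define $\tilde g_u=\min(A_{tu},K^{(\eta B)}_{tu})$ for surviving $u\in I$ with $\|x_u\|^2\le B/\varepsilon$, and $\tilde g_u=0$ otherwise. Lemma 1(b) and $V_t\le B$ show that likely
$$|\tilde g|\ge1-3\varepsilon.\tag{11}$$
In particular, $\pi$ does not vanish.

A task that survives round $r$ has $\|Q_rx_u\|^2\le2\psi_r+2\xi_u$. For the weights entering that round, the Minkowski and Markov inequalities give $\sum_u\pi_u\xi_u\le\ell s_r^2k_r^{3/4}$, except with probability $O(k_r^{-2})$. So, likely, for all $r<N$,
$$\|Q_rXH_r\|_F^2\le4\ell\psi_r.\tag{12}$$

*Compression in rounds $r\ge1$.* Write $Q_rYH_r=M+E$, with $M=Q_rXH_r$. Let $F$ project onto the row space of $M$, which has dimension at most $k_r$. The noise in $E$ is independent of $Q_r$ and $H_r$.

Work in the range of $Q_r$. By (5) and (6), except with probability $O(k_r^{-2})$, both $\|EF\|^2$ and $\big\|EE^\top-s_r^2\|H_r\|_F^2\mathrm{Id}\big\|$ are at most
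$$\omega=O\big(s_r^2(\sqrt{k_r\ell}+k_r)\big).$$
Since $M=MF$, every unit vector $v$ then satisfies
$$\tfrac12\|M^\top v\|^2-3\omega\le\|(M+E)^\top v\|^2-s_r^2\|H_r\|_F^2\le\tfrac32\|M^\top v\|^2+3\omega .$$
The Courant–Fischer theorem gives
$$\|(Q_r-Q_{r+1})M\|^2\le\frac{3\|M\|_F^2}{k_{r+1}+1}+12\omega .$$
Sum over $r$, using (10), (12) and the definition of $s_r$:
$$\sum_{1\le r<N}\|(Q_r-Q_{r+1})XH_r\|^2\lesssim\sum_{1\le r<N}s_r^2\Big(\frac{\ell B}{k_r}+\frac{\ell}{k_r^{1/4}}+\sqrt{k_r\ell}+k_r\Big)\lesssim\Delta .\tag{13}$$
Here the first two terms use $s_r^2\lesssim(N-r)^2$, and the last two use $s_r^2\lesssim(r+1)^2$.

Let $a\in\mathcal N$ with $\|a\|_\pi\le1$. For every $r<N$ we can write $a=H_rv$ with $\|v\|\le1$, by taking $v=a/\sqrt\pi$ on the final support. Also $Q_NXa=-Q_NZ'a$, where $Z'$ is the noise in $Y'$, and (5) shows that likely $\|Q_NZ'H_{N-1}\|^2\lesssim\Delta$. Together with (13), this gives, for all such $a$,
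$$\|Q_1Xa\|^2\lesssim\Delta.\tag{14}$$

*Compression in round $0$.* Here the noise is too large for the preceding argument. Let $Y=W+Z$ be the copy used, and let $H=H_0$. By (12) and (5), likely
$$\|XH\|_F^2+\|YH\|_F^2\lesssim\Delta^2,\qquad\|ZH\|^2\lesssim d .$$
Now let $F$ project onto $k_1$ leading left singular vectors of $XH$. It is independent of $Z$. Since $k_1\le\Delta<k_1+1$, likely
$$\|(\mathrm{Id}-Q_1)YH\|^2+\|(\mathrm{Id}-F)XH\|^2+\|FZH\|^2\lesssim\Delta .$$
For $a$ as above we have $Ya=Xa+Za$, so
$$\|Xa\|^2=\langle Ya,Q_1Xa\rangle+\langle(\mathrm{Id}-Q_1)Ya,Xa\rangle-\langle FZa,Xa\rangle-\langle Za,(\mathrm{Id}-F)Xa\rangle .$$
By (14) and the preceding bounds, the right side is $\lesssim\sqrt\Delta\,(\|Xa\|+\sqrt d)$. Hence $\|Xa\|^2\lesssim\eta^{1/4}d$. Fix $\eta$ so small that this yields
$$\|Xa\|^2\le\varepsilon d\,\|a\|_\pi^2\qquad\text{for all }a\in\mathcal N.\tag{15}$$

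*The affine space contains a good estimate.* The definition of $\pi$ gives $\|\tilde g\|_\pi^2\le q_t+\varepsilon B/d$. Put $g=\tilde g/|\tilde g|$. By (4) and (11),
$$\|Xg\|\le\|XA_t\|+O(\sqrt{\varepsilon B}),\qquad d\|g\|_\pi^2\le dq_t+O(\varepsilon)B .$$
Decompose $g=f+a$, with $f\in\pi/|\pi|+\mathcal V$ and $a\in\mathcal N$. The vector $\pi$ is orthogonal to $\mathcal C$, so $\|f\|_\pi^2+\|a\|_\pi^2=\|g\|_\pi^2$. Since $\pi\le1$, we also have $\|f\|\le\|f\|_\pi$. With (15), we obtain
$$\|Xf\|\le\|XA_t\|+O(\sqrt{\varepsilon B}),\qquad d\|f\|^2\le dq_t+O(\varepsilon)B .$$

The vector $f$ sums to one and is independent of $Y^{(0)}$. Given $f$, the error $Y^{(0)}f-w_t$ is therefore Gaussian with mean $Xf$ and covariance $(1+\varepsilon)\|f\|^2\mathrm{Id}$. Its mean square is at most $r_t+O(\sqrt\varepsilon)B$. Its norm exceeds its root mean square by more than $O(\sqrt{\varepsilon B})$ with probability at most $e^{-\varepsilon d/2}$. So the squared distance from $w_t$ to the affine space is likely at most $r_t+O(\sqrt\varepsilon)B$.

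The space has dimension at most $k_N\le\varepsilon^2B$. Projecting $y_t^{(2)}$ instead of $w_t$ adds $s^2$ times a chi-squared variable with at most that many degrees of freedom. This is likely at most $4s^2\varepsilon^2B=32\varepsilon B$, which proves (9). ∎

**Lemma 3.** *For $t\in I$, the error $\tilde e=\|\tilde w-w_t\|^2$ satisfies*
$$\mathbb E(\tilde e-r_t)_+\le O(\sqrt\varepsilon)b_t+CT_t.$$

*Proof.* Let $B'$ be the first scale that is at least $b_t+T_t/(\varepsilon\eta)$ and satisfies (9). By Lemma 2,
$$\mathbb EB'\le2b_t+CT_t+\sum_B2B\cdot C/B^2\le2b_t+CT_t .$$
Condition on all the candidates, which are independent of $Y^{(3)}$. Comparing the selected candidate with $w^{B'}$ in (8) gives
$$(1-2\varepsilon)\tilde e\le(1+2\varepsilon)r_t+O(\sqrt\varepsilon)B'+\sum_B\big(s^2\zeta_B^2/\varepsilon-\varepsilon B\big)_+ ,$$
where each $\zeta_B$ is standard normal. The last sum has expectation $\lesssim\sum_B1/B\lesssim1$. ∎

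### Analysis of the Trimmed Smoother

**Lemma 4.** *There is $\delta=\delta(\varepsilon)>0$ such that, if $t\in I$ and $h_t\le\delta$, the error $\bar e=\|\bar w-w_t\|^2$ satisfies*
$$\mathbb E\bar e\le r_t+O(\sqrt\varepsilon)b_t+Ch_t.$$

*Proof.* Assume $h_t\le\varepsilon/2$. Lemma 1(b) and the inequality $\min(x,\vartheta)\ge x-x^2/(4\vartheta)$, used with $\vartheta=q_t/\varepsilon$, show that $\theta\le q_t/\varepsilon$.

Let $\Xi=\|\sum_u\kappa_uz_uz_u^\top\|$ for the noise in $Y^{(5)}$, and let $\check e=\|\check w-w_t\|^2$. By (7) and the rescaled Lemma 3, $\mathbb E(\Xi+\check e)\lesssim1+b_t$.

The restriction of $\kappa$ to $I$ is feasible in (3), with objective at most $3(V_t+\Xi+\check e)$. The returned weights $a$ therefore satisfy
$$\Big\|\sum_ua_ux_ux_u^\top\Big\|=O(1+V_t+\Xi+\check e).$$
Their mass outside $I$ is at most $h_t$, so Cauchy–Schwarz gives
$$\mathbb E\Big\|\sum_{u\notin I}a_ux_u\Big\|^2\lesssim h_t(1+b_t).$$

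On $I$ we have $a\le A_t$, with mass at least $1-3\varepsilon$, so (4) applies to that part. Also $\|a\|^2\le q_t+\theta h_t$. Since $a$ is independent of $Y^{(0)}$,
$$\mathbb E\bar e=\mathbb E\,\frac{\|Xa\|^2+(1+\varepsilon)d\|a\|^2}{|a|^2}\le r_t+O(\sqrt\varepsilon)b_t+Ch_t(1+b_t).$$
Choose $\delta\le\varepsilon/2$ with $C\delta\le\sqrt\varepsilon$. ∎

### Proof of Theorem 1

Fix $t\in I$. Write $e=\|\hat w_t-w_t\|^2$ and $\rho=\|\tilde w-\bar w\|$. Let $\zeta$ be the normal variable in (8) for $y_t^{(7)}$ and these two estimates.

**Tasks with $h_t>\delta$.** Let $T$ be the power of two in $[T_t/\varepsilon,2T_t/\varepsilon)$. It is one of the levels in Step 3, because $T_t\le1+c\le m$.

Suppose that $T$ objects. Then either $\rho^2<\Lambda T$, or the output is the estimate closer to $y_t^{(7)}$. By the triangle inequality in the first case and (8) in the second,
$$e\le(1+O(\varepsilon))\tilde e+C(T+\zeta^2).$$

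Suppose that $T$ does not object, and let $a$ be its solution. We have $a_u\le K^{(T)}_{tu}$ and $\sum_u(K^{(T)}_{tu}-a_u)\le\varepsilon$. By Lemma 1(b), the vector $g=\min(A_t,a)$ has $1-2\varepsilon\le|g|\le1$. Let $\Xi=\|\sum_u\kappa_uz_uz_u^\top\|$ for this level, so that $\mathbb E\Xi\lesssim T$ by (7). Cauchy–Schwarz gives
$$\Big\|\sum_ug_u(w_u-\bar w)\Big\|^2\le\Big\|\sum_ua_u(w_u-\bar w)(w_u-\bar w)^\top\Big\|\le80s^2T+2\Xi .$$
Now $|g|(w_t-\bar w)=\sum_ug_u(w_u-\bar w)-Xg$. Hence (4) yields
$$\bar e\le r_t+O(\sqrt\varepsilon)b_t+C(T+\Xi).$$
The output is at least as close to $y_t^{(7)}$ as $\bar w$ is, so (8) gives $e\le(1+O(\varepsilon))\bar e+C\zeta^2$.

In both cases,
$$e\le r_t+O(\sqrt\varepsilon)b_t+2(\tilde e-r_t)_++C(T+\Xi+\zeta^2).$$
Lemma 3 and $T_t\le(1+1/\delta)h_t$ now imply
$$\mathbb Ee\le r_t+O(\sqrt\varepsilon)b_t+Ch_t.\tag{16}$$

**Tasks with $h_t\le\delta$.** Condition on $\tilde w$ and $\bar w$, which are independent of $Y^{(6)}$ and $Y^{(7)}$. Let $p_T$ be the conditional probability that level $T$ objects. We claim that
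$$p_T\le C_1\big(\alpha_t(T)+\bar e\big),\qquad C_1=C_1(\varepsilon).\tag{17}$$

We may assume $\alpha_t(T)\le\varepsilon$ and $\bar e\le1$. Let $a$ be the restriction of this level's $\kappa$ to $I$. Since $(x-1/d)_+\le dx^2$, we have $T-|a|\le\alpha_t(T)$, so $a$ is feasible.

Put $a_*=\max_ua_u\le1/d$. By (5), rescaled and with $x=a_*^{-1/2}$, we have $\|\sum_ua_uz_uz_u^\top\|\le9s^2T$, except with probability
$$e^{-1/(2a_*)}=O(a_*^2)=O(\alpha_t(T)).$$
Outside this exceptional event, the objective at $a$ is at most $3(\alpha_t(T)+T\bar e+9s^2T)\le33s^2T$, and the level does not object. This proves (17).

Choose $\Lambda\ge s^2/\varepsilon^2$ so large that $2C_1xe^{-x/(32s^2)}\le\varepsilon x^{-4}$ for all $x\ge\Lambda$. There are three possibilities.

- If $\rho^2<\Lambda$, then $e=\bar e$.
- If $\Lambda\le\rho^2\le16\bar e$, then (8) bounds the conditional mean of $e$ by $(1+O(\varepsilon))\bar e+O(s^2/\varepsilon)$. This is $(1+O(\varepsilon))\bar e$.
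- If $\rho^2\ge\Lambda$ and $\rho^2>16\bar e$, then $\tilde e\le2\rho^2$. The point $y_t^{(7)}$ is closer to $\tilde w$ only if its noise along $\tilde w-\bar w$ exceeds $\rho/4$. This has probability at most $e^{-\rho^2/(32s^2)}$, independently of the objections.

In the third case, the conditional mean of $e$ is at most
$$\bar e+2\rho^2e^{-\rho^2/(32s^2)}\sum_{T\le\rho^2/\Lambda}p_T\le\bar e+\varepsilon\sum_TT^{-4}\big(\alpha_t(T)+\bar e\big).$$
Combining the three cases with Lemma 4 gives
$$\mathbb Ee\le r_t+O(\sqrt\varepsilon)b_t+Ch_t+\varepsilon\sum_TT^{-4}\alpha_t(T).\tag{18}$$

**Summation.** Add (16) and (18) over $t\in I$. The levels $T$ are powers of two, so Lemma 1(a) and (c) give
$$\operatorname{Risk}(I)\le\mathcal R(I)+O(\sqrt\varepsilon)\big(\mathcal R(I)+\mathcal D(I)\big)+Cc .$$
Run the algorithm with a small absolute multiple of $\varepsilon^2$ in place of $\varepsilon$, and restore $\sigma$. ∎

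### Proof of Theorem 2

Apply Theorem 1 with $\varepsilon/3$. Part (a) follows from (2).

For (b), apply it conditionally on $W$. Each row of the oracle's error, written as a column, is $GDz-GLp$. Its covariance is $\sigma^2G(D+L)G=\sigma^2G$, so $\mathbb E\mathcal R(I)=\sigma^2d\operatorname{tr}A$.

Next, $D-DGD=DGL$ and $GD\mathbf 1=\mathbf 1$. Hence (2) gives
$$\tfrac12\mathbb E\mathcal D(I)=\sigma^2d\operatorname{tr}(DGLL^+)=\sigma^2d(\operatorname{tr}A-1).$$
This proves the upper bound.

For the lower bound, choose $R$ so that $w_u=0$ outside $I$. Give $p_0$ a centred Gaussian prior whose variance tends to infinity. The posterior covariance of each row of $P$ tends to $\sigma^2G$, so the Bayes risk on $I$ tends to $\sigma^2d\operatorname{tr}A$. ∎

### Proof of Theorem 3

Let $0=\mu_1<\mu_2\le\dots\le\mu_m$ be the eigenvalues of $L$. For each $j$, the class contains a ball of dimension $dj$ and squared radius $\mathcal E/\mu_j$, read as infinite for $j=1$. A uniform prior on the vertices of a cube in this ball shows that $\min(\mathcal E/\mu_j,\sigma^2dj)=O(\mathcal M)$.

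Let $k$ be the largest index with $\sigma^2dk\mu_k\le\mathcal E$. Then $\sigma^2dk=O(\mathcal M)$. If $k=m$, output $Y$. Otherwise we also have $\mathcal E/\mu_{k+1}=O(\mathcal M)$, and we use the smoother $S=e^{-xL}$ with $x=(\log m)/\mu_{k+1}$.

With $J=[m]\setminus I$, summing over paths gives
$$A=S_{II}+S_{IJ}(\mathrm{Id}-S_{JJ})^{-1}S_{JI}\succeq0.$$
Thus $\mathrm{Id}-A$ is a Schur complement of $\mathrm{Id}-S$. Its quadratic form is the minimum of that of $\mathrm{Id}-S$ over all extensions from $I$ to $[m]$. Since $\mathrm{Id}-S\preceq xL$, this gives $\mathcal D(I)\le2x\mathcal E$.

Extension does not decrease the norm. By Courant–Fischer, the $j$-th largest eigenvalue of $A$ is therefore at most $e^{-x\mu_j}$. It follows that $\|A\|_F^2\le k+1$, and
$$\mathcal R(I)\le\mathcal D(I)+\sigma^2d(k+1)=O(\mathcal M\log m).$$
Apply Theorem 1 with $\varepsilon=1/2$. ∎

### Proof of Theorem 4

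For $t\le c$, let $w_t=\pm\sigma e_1$ with independent uniform signs. Set the other parameters to zero. Any estimator gets each sign wrong with probability at least $\Phi(-1)>2/13$. Its average total error on the first $c$ tasks is therefore at least $2\sigma^2c/13$.

Let $I_+$ consist of the tasks with positive sign and all $t>c$, and define $I_-$ likewise. For some choice of signs, one of these sets has risk at least $\sigma^2c/13$. For either set, the oracle averages over at most two blocks on which $W$ is constant. Hence $\mathcal D=0$ and $\mathcal R\le2\sigma^2d$. ∎

### Proof of Theorem 5

Put $k=\lceil100\sqrt n\log n\rceil$, and draw $m=n^{2p}(n+1)^k$ samples $(a_t,b_t)$. Let $U$ consist of the evaluations at $a_1,\dots,a_m$ of polynomials of degree at most $k$. Then $\dim U\le mn^{-2p}$.

Set $w_t=\cos(2\pi b_t)$ and add standard Gaussian noise to obtain $Y$. Run the estimator, clip its output to $[-1,1]$, and compute $\Gamma=m^{-1}\sum_t(\hat w_t-w_t)^2$.

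In the first case of Continuous LWE, let $I=\{t:|\langle a_t,v\rangle|\le\log n\}$. Then $\mathbb Ec=mn^{-\omega(1)}$. On $I$, the degree-$k$ Taylor polynomial of $\cos(4\pi\sqrt n\langle a,v\rangle)$ has error at most $2^{-k}$. The noise $e_t$ changes the cosine by at most $2\pi|e_t|$. So the bracket in the assumed bound has expectation $O(mn^{-2p})$. For large $n$ we have $\log m\le n$, and each task outside $I$ contributes at most $4$. Hence $\mathbb E\Gamma\to0$.

In the second case, the $w_t$ are independent given $Y$, the $a_t$ and the estimator's randomness. The conditional mean of $(\hat w_t-w_t)^2$ is at least $\operatorname{Var}(w_t\mid y_t)$. These variances are independent and identically distributed, and their mean is an absolute constant $v_0>0$. Hoeffding's inequality, applied first to the variances and then conditionally to the errors, shows that $\Gamma\ge v_0/2$ with probability tending to one.

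Comparing $\Gamma$ with $v_0/2$ therefore distinguishes the two cases in time $m^{O(1)}=\exp(O(\sqrt n\log^2n))$. ∎
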